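# Minimax optimal splitting iterations for generalized absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the smallest worst-case error attainable with $N$ splitting steps for the generalized absolute value equation $Ax-B|x|=b$ in unrestricted dimension. The matrix $A$ and the prescribed splitting matrices are linear combinations of the identity and of finitely many, possibly noncommuting, matrices. These range over a bounded closed class that is stable under direct sums and compressions. We assume that $\|B\|\le\beta$ and that $A-\beta I$ and the splitting matrices are positive definite. The minimax error over all adaptive randomized methods that access the data through such steps is given by a finite-dimensional convex problem. Multistep fixed point iterations with precomputed scalar coefficients come arbitrarily close to it. For one fixed splitting matrix, stationary iterations come arbitrarily close to the optimal convergence factor. We compute this factor in three settings. In particular, suppose that only $A+A^{\mathrm T}\succeq2\mu I$ and $\|B\|\le\beta<\mu$ are known. Then the shift-splitting fixed point iteration, with one constant changed and $\omega=2(\alpha+\mu)/(\alpha+2\mu)$, has the optimal factor for the given shift $\alpha$.

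**Keywords** Generalized absolute value equation · Matrix splitting · Fixed point iteration · Optimal parameters · Lower bounds

**Mathematics Subject Classification** 65F10 · 65H10 · 65Y20 · 90C22

## 1 Introduction

We consider the generalized absolute value equation (GAVE)
$$Ax-B|x|=b, \tag{1}$$
with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The survey [1] describes its applications and its relation to linear complementarity. Equation (1) is the case $G(x)=B|x|+b$ of the weakly nonlinear system
$$Ax=G(x), \tag{2}$$
for which Bai developed two-stage splitting methods [2]. Methods designed for absolute value equations include the Picard iteration [3], the SOR-like iteration [4] and the fixed point iteration (FPI) [5]. Li, Li and Dou [6] combined the last of these with the shift-splitting of [7].

**Algorithm 1** (The FPI-SS method [6]). Given $\alpha,\omega>0$ and $x^{(0)},y^{(0)}$, compute
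$$\begin{cases}x^{(k+1)}=x^{(k)}-2(\alpha I+A)^{-1}(Ax^{(k)}-By^{(k)}-b),\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.\end{cases} \tag{3}$$

They proved convergence for a range of $\omega$ when $\delta+\beta'<1$, where
$$\delta=\|(\alpha I+A)^{-1}(\alpha I-A)\|,\qquad \beta'=2\|(\alpha I+A)^{-1}B\|.$$
They also proposed using other splittings, such as SOR or the Hermitian and skew-Hermitian splitting (HSS) [8], and asked how the parameters of such methods should be chosen. Related work gives sufficient conditions for larger families of iterations [9], or optimizes an error estimate within one family [10]. Such results do not tell us how much can be achieved with a given splitting.

We settle this question in the worst-case sense. The splitting matrices are prescribed, the problem class satisfies (H1)–(H3) of Section 2, and a method may do anything between two splitting steps.

1. For every number of steps, the minimax error is given exactly by a convex problem. A multistep FPI method with precomputed coefficients comes arbitrarily close to it, and does so for every Lipschitz map $G$ with the same constant (Theorem 1, Corollary 1). Thus adaptivity and randomization give no worst-case gain, and the nonlinearity causes no loss.
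2. For one fixed splitting matrix, the optimal convergence factor depends on the matrix class only through its joint numerical range. Stationary iterations with finite memory come arbitrarily close to it (Theorem 2).
3. The factor is explicit in two shift-splitting settings and for explicit methods applied to sums of matrices (Theorems 3–5).

For a linear system with a single matrix, optimality theorems go back to Nemirovsky [11], and randomized lower bounds are proved in [12–14]. The conformal description of optimal semi-iterative methods is classical [15, 16], and a local nonlinear version appears in [17]. These results rest on polynomials in one matrix, which no longer describe a method that uses several noncommuting matrices and a nonsmooth term. Exactly optimal methods for a single contractive map are given in [18].

Our proofs borrow several ideas. Gram matrix descriptions of worst cases come from performance estimation [19, 20], where optimizing the method itself is in general a nonconvex problem [21]. The closest precedent is the work of Drori and Taylor [22] on convex minimization, which turns multipliers of orthogonality conditions into step sizes. Random rotations are used as in [12–14], and frequency-domain estimates as in [23, 24]. The new element is a set of orthogonality conditions, (8) below, whose solutions are hard problems for every method and whose multipliers define a splitting iteration.

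Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\langle\cdot,\cdot\rangle$ is the real inner product. We write $\mathbf 1$ for the all-ones vector, $\operatorname{sym}M=(M+M^{\mathrm T})/2$, and $f\cdot t=\sum_jf_jt_j$ without conjugation. A matrix $M$ is positive definite if $\operatorname{sym}M\succ0$.

Section 2 defines the problem classes and the methods. Section 3 proves the general results, Section 4 treats the explicit cases, and Section 5 concludes.

## 2 The multistep fixed point iteration method

For a tuple $\mathbf A=(A_1,\dots,A_d)$ of real $n\times n$ matrices, put
$$A_0=I,\qquad L(f)=\sum_{j=0}^d f_jA_j\quad(f\in\mathbb C^{d+1}).$$
Fix $\beta\ge0$ and $a,p_1,p_2,\ldots\in\mathbb R^{d+1}$. The system matrix is $A=L(a)$, and the splitting matrix of step $k$ is $P_k=L(p_k)$. Our knowledge of $\mathbf A$ is described by a nonempty class $\mathcal C$ of tuples of arbitrary size, subject to the following hypotheses.

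* **(H1)** $\mathcal C$ is closed under direct sums and under compressions $A_j\mapsto U^{\mathrm T}A_jU$ with $U^{\mathrm T}U=I$.
* **(H2)** The norms $\|A_j\|$ are bounded on $\mathcal C$, and the members of each size form a closed set.
* **(H3)** For every member, $A-\beta I$ and all $P_k$ are positive definite.

Property (H1) is known as matrix convexity. It holds for any combination of norm bounds, symmetry, skew-symmetry and convex inclusions for numerical ranges. By (H3), $\beta\|A^{-1}\|<1$. Hence (2) has a unique solution $x^*$ for every $\beta$-Lipschitz $G$, and so does (1) when $\|B\|\le\beta$.

A *sweep method* is given $x^{(0)}$. At step $k=1,\dots,N$ it chooses $v_0,\dots,v_d,y\in\mathbb R^n$ and $\gamma\in\mathbb R$, and it receives
$$P_k^{-1}\Big(\sum_{j=0}^dA_jv_j+By+\gamma b\Big). \tag{4}$$
It then returns a vector $\hat x$. The choices and the output may be arbitrary measurable functions of $x^{(0)}$, of earlier results and of a random seed. The method has no other access to $\mathbf A$, $B$ or $b$. Define
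$$\mathcal E_N=\inf_{\text{methods}}\ \sup\ \frac{\mathbb E\|\hat x-x^*\|}{\|x^{(0)}-x^*\|}, \tag{5}$$
where the supremum is over all $n$, all $\mathbf A\in\mathcal C$, all $\|B\|\le\beta$, all $b$ and all $x^{(0)}\ne x^*$.

**Remark 1** Sweep methods may use signs, inner products and unlimited memory. They therefore include Anderson acceleration and left-preconditioned Newton–Krylov methods, with each preconditioned product counted as a step. Typical settings are as follows.

* Shift-splitting has $A_1=A$ and $P_k=\alpha_kI+A$. Algorithm 1 is a sweep method.
* HSS has $A=A_1+A_2$ with $A_1$ symmetric and $A_2$ skew-symmetric. The matrices $P_k$ alternate between $\alpha I+A_1$ and $\alpha I+A_2$.
* Any splitting matrix $P$ with $\|I-P^{-1}A\|\le\delta<1$ is covered when $\|A^{-1}B\|\le\beta<1$, even for indefinite $A$. Multiply (1) by $A^{-1}$ and use $A_1=A^{-1}P$ as the splitting matrix. The assumption on $P$ becomes $\|(1-\delta^2)A_1-I\|\le\delta$. In the original data, (4) is $v_1+P^{-1}(Av_0+By+\gamma b)$.

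The following method extends the relaxation in (3) to all earlier iterates.

**Algorithm 2** (The multistep FPI method). Let $f_{kl}\in\mathbb R^{d+1}$ and $g_{kl},w_{li},\theta_l\in\mathbb R$ be given. For $k=1,\dots,N$ solve
$$P_kx^{(k)}=\sum_{l<k}\Big(L(f_{kl})x^{(l)}+g_{kl}G(z^{(l)})\Big),\qquad z^{(l)}=\sum_{i\le l}w_{li}x^{(i)},$$
and return $\hat x=\sum_{l=0}^N\theta_lx^{(l)}$.

For the GAVE, each step is one sweep (4), with $y=\sum_lg_{kl}|z^{(l)}|$.

When $p_k=p$ for all $k$, we also use a stationary version. A *filter* is a pair of polynomials $f(q)=\sum_{i=0}^mf^{[i]}q^i$ and $g(q)=\sum_{i=0}^mg^{[i]}q^i$, with $f^{[i]}\in\mathbb R^{d+1}$ and $g^{[i]}\in\mathbb R$, such that
$$f(0)\in\mathbb Rp,\qquad g(0)=0,\qquad f(1)=g(1)a. \tag{6}$$
The joint numerical range of the class is
$$K=\{(1,u^*A_1u,\dots,u^*A_du):\ \mathbf A\in\mathcal C,\ u\in\mathbb C^n,\ \|u\|=1\}.$$
It is compact, since compression to the span of $\operatorname{Re}u$ and $\operatorname{Im}u$ reduces $n$ to at most 2. For $0<\rho<1$, a filter is *$\rho$-positive* if
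$$\operatorname{Re}\big(f(q)\cdot t\big)>\beta|g(q)|\quad\text{for all }t\in K \tag{7}$$
whenever $|q|=1/\rho$. By the maximum principle, (7) then holds for $|q|\le1/\rho$. In particular, $f(0)$ is a positive multiple of $p$. Conditions (6) and (7) are convex in the coefficients. Let $\rho_*$ be the infimum of all $\rho$ for which a $\rho$-positive filter exists.

**Algorithm 3** (The stationary multistep FPI method). Given a $\rho$-positive filter, put $x^{(l)}=x^{(0)}$ for $l<0$. For $k\ge1$ determine $x^{(k)}$ from
$$\sum_{i=0}^mL(f^{[i]})x^{(k-i)}=\sum_{i=1}^mg^{[i]}G(x^{(k-i)}).$$

## 3 Convergence and optimality of the multistep FPI method

We assume (H1)–(H3) throughout. A *chain* consists of $\mathbf A\in\mathcal C$, a matrix $B$ with $\|B\|\le\beta$, and vectors $e_0,\dots,e_N$ such that
$$\langle e_k,A_j(e_l-e_0)\rangle=0,\qquad\langle e_k,Be_l-Be_0\rangle=0, \tag{8a}$$
$$\langle e_k,Ae_0-Be_0\rangle=0, \tag{8b}$$
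$$\langle e_k,P_k(e_k-e_0)\rangle=0 \tag{8c}$$
for $1\le k\le N$, $1\le l<k$ and $0\le j\le d$. Put $\mathcal D_k=\operatorname{span}\{e_l-e_0:0\le l\le k\}$ and
$$\Delta_N=\sup\{\operatorname{dist}(e_0,\mathcal D_N):\ \text{chains with }\|e_0\|=1\}.$$
Compressing all matrices to $\operatorname{span}\{e_0,\dots,e_N\}$ preserves (8). We may therefore assume that a chain spans its space.

Two lemmas show that chains are hard problems.

**Lemma 1** *For a chain that spans its space and $1\le k\le N$, the matrix $P_k^{-1}$ maps $A_j\mathcal D_{k-1}$, $B\mathcal D_{k-1}$ and $(A-B)e_0$ into $\mathcal D_k$.*

*Proof* Let $\mathcal T=\operatorname{span}\{e_k,\dots,e_N\}$, so that $\mathcal D_k+\mathcal T$ is the whole space. By (8a) and (8b), the vectors in question are orthogonal to $\mathcal T$. By (8a) and (8c), so is $P_k\mathcal D_k$.

Suppose $P_ku\perp\mathcal T$, and write $u=u'+u''$ with $u'\in\mathcal D_k$ and $u''\in\mathcal T$. Then $\langle u'',P_ku''\rangle=0$, so $u''=0$ by (H3). ∎

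**Lemma 2** *We have $\mathcal E_N\ge\Delta_N$. This remains true if (5) is restricted to problems with $x^*\ge0$.*

*Proof* Take a chain that spans $\mathbb R^r$ and has $\|e_0\|=1$. Let its matrices act by left multiplication on $\mathbb R^{r\times M}$, equipped with the Frobenius norm. This is a direct sum of $M$ copies, and $M$ will be large. Let $\epsilon$ be the first unit vector of $\mathbb R^M$, put $n=rM$, and let $Q:\mathbb R^n\to\mathbb R^{r\times M}$ be a uniformly random linear isometry. Consider the problem with
$$\tilde A_j=Q^{-1}A_jQ,\qquad\tilde B=Q^{-1}BQ,\qquad x^{(0)}=\mathbf 1,$$
$$x^*=\mathbf 1-Q^{-1}(e_0\epsilon^{\mathrm T}),\qquad b=(\tilde A-\tilde B)x^*.$$
Its tuple lies in $\mathcal C$ by (H1). Since $\|x^{(0)}-x^*\|=1$, we have $x^*\ge0$, so $x^*$ solves the GAVE. The result of sweep $k$ is $Q^{-1}u_k$, where
$$u_k=P_k^{-1}\Big(\sum_jA_jQv_j+BQy+\gamma(A-B)(Q\mathbf 1-e_0\epsilon^{\mathrm T})\Big). \tag{9}$$

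Fix the seed of the method. The run evaluates $Q$ and $Q^{-1}$ only at vectors determined by earlier evaluations. At any moment these evaluations fix $Q$ on a subspace $\mathcal V$. By orthogonal invariance, the restriction $Q:\mathcal V^\perp\to(Q\mathcal V)^\perp$ is conditionally uniform.

We may therefore generate $Q$ during the run. When $Q$ is needed on a new unit vector orthogonal to $\mathcal V$, we take as its image the normalized projection onto $(Q\mathcal V)^\perp$ of a fresh standard Gaussian matrix $Z_i$. Values of $Q^{-1}$ are generated in the same way from independent Gaussian vectors. Including $\mathbf 1$ and $\hat x$, there are $\ell=(d+2)N+2$ evaluations of $Q$. Each enlarges $Q\mathcal V$ by at most its $Z_i$, while an evaluation of $Q^{-1}$ enlarges $Q\mathcal V$ by at most $u_k$.

Let $\mathcal R\subset\mathbb R^M$ be the span of the rows of $Z_1,\dots,Z_\ell$, and let $\mathcal Y$ be the space of matrices with all rows in $\mathcal R$. The space $\mathcal Y$ is invariant under left multiplication. By (9), Lemma 1 and induction,
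$$Q\mathcal V\subset\mathcal D_k\epsilon^{\mathrm T}+\mathcal Y$$
as long as at most $k$ sweeps have been answered. Consequently,
$$Q(\hat x-x^*)=(e_0+v)\epsilon^{\mathrm T}+Y\quad\text{with }v\in\mathcal D_N,\ Y\in\mathcal Y.$$

Let $w$ be the projection of $\epsilon$ onto $\mathcal R^\perp$. Projecting all rows onto $\mathcal R^\perp$ gives
$$\|\hat x-x^*\|\ge\|e_0+v\|\,\|w\|\ge\operatorname{dist}(e_0,\mathcal D_N)\|w\|^2.$$
The subspace $\mathcal R$ is uniformly distributed of dimension $r\ell$, so $\mathbb E\|w\|^2=1-r\ell/M$. This holds for every seed. By Fubini's theorem, the supremum over $Q$ of the expected error is at least $(1-r\ell/M)\operatorname{dist}(e_0,\mathcal D_N)$. Letting $M\to\infty$ proves the claim. ∎

We now show that the multipliers of (8) define a method that matches this bound.

**Theorem 1** *Under (H1)–(H3), $\mathcal E_N=\Delta_N$ for every $N\ge1$. For each $\sigma>\Delta_N$ there are coefficients, depending only on $\mathcal C,a,p_1,\dots,p_N,\beta$ and $\sigma$, for which Algorithm 2 satisfies*
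$$\|\hat x-x^*\|\le\sigma\|x^{(0)}-x^*\| \tag{10}$$
*for all $\mathbf A\in\mathcal C$, all $\beta$-Lipschitz maps $G$ and all $x^{(0)}$.*

*Proof* By Lemma 2 it suffices to prove (10).

*Step 1: a compact convex set.* A *configuration* consists of $\mathbf A\in\mathcal C$ and arbitrary vectors $e_0,\dots,e_N$, $r_0,\dots,r_{N-1}$, $h$. We associate three objects with it. The vector $\Phi$ lists the left-hand sides of (8), with each $Be_l$ replaced by $r_l$, together with the numbers $\langle h,e_l-e_0\rangle$ for $1\le l\le N$. The other two are
$$\Gamma=\big(\beta^2\langle e_l,e_i\rangle-\langle r_l,r_i\rangle\big)_{l,i=0}^{N-1},\qquad J=2\langle h,e_0\rangle-\|h\|^2-\sigma^2\|e_0\|^2.$$
Let $\mathcal S$ be the set of triples $(\Phi,\Gamma,J)$ of configurations whose vectors have squared norms summing to 1.

The set $\mathcal S$ is convex: take the direct sum of two configurations with their vectors scaled by $\sqrt s$ and $\sqrt{1-s}$. It is compact by (H2), because compression to the span of the vectors preserves the triple and gives $n\le2N+2$.

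*Step 2: separation.* We claim that $\mathcal S$ does not meet the closed convex cone
$$\{\Phi=0,\ \Gamma\succeq0,\ J\ge0\}.$$
Suppose $\Phi=0$ and $\Gamma\succeq0$. The second condition says that $e_l\mapsto r_l$ defines a linear map of norm at most $\beta$ on $\operatorname{span}\{e_0,\dots,e_{N-1}\}$. Extending it by zero gives a matrix $B$, and hence a chain.

If $e_0=0$, then (8c) and (H3) give $e_k=0$ for all $k$. Then all $r_l$ vanish and $J=-1$. If $e_0\neq0$, then $h\perp\mathcal D_N$ gives
$$2\langle h,e_0\rangle-\|h\|^2\le\operatorname{dist}(e_0,\mathcal D_N)^2<\sigma^2\|e_0\|^2.$$
In both cases $J<0$, which proves the claim.

Strict separation yields a vector $\xi$, a matrix $Y\succeq0$ and a number $\eta\ge0$ with
$$\xi^{\mathrm T}\Phi+\operatorname{tr}(Y\Gamma)+\eta J<0\quad\text{on }\mathcal S. \tag{11}$$
Naming the components of $\xi$, we can write
$$\xi^{\mathrm T}\Phi=\sum_{k=1}^N\langle e_k,R_k\rangle+2\Big\langle h,\sum_{l=1}^N\theta_l(e_l-e_0)\Big\rangle,$$
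where
$$R_k=\lambda_kP_k(e_k-e_0)+\gamma_k(Ae_0-r_0)+\sum_{l=1}^{k-1}\big[L(\phi_{kl})(e_l-e_0)+\chi_{kl}(r_l-r_0)\big].$$

Since $\mathcal S$ is compact, (11) survives small changes of the multipliers. We may thus assume that $\lambda_k\ne0$ for all $k$, that $Y\succ0$ and, after scaling, that $\eta=1$. Factor $Y=C^{\mathrm T}C$ with $C$ lower triangular and nonsingular. After a small change of its diagonal, $C$ has nonzero row sums $c_l$. Put
$$W=(w_{li})=\operatorname{diag}(c_l)^{-1}C.$$
Both $W$ and $W^{-1}$ are lower triangular with row sums 1. By homogeneity, the left-hand side of (11) is nonpositive for every configuration.

*Step 3: the method.* Define
$$z^{(l)}=\sum_{i\le l}w_{li}x^{(i)},\qquad\hat G_l=\sum_{i\le l}(W^{-1})_{li}G(z^{(i)}),$$
and determine $x^{(k)}$ from
$$\lambda_kP_k(x^{(k)}-x^{(0)})+\gamma_k(Ax^{(0)}-\hat G_0)+\sum_{l=1}^{k-1}\big[L(\phi_{kl})(x^{(l)}-x^{(0)})+\chi_{kl}(\hat G_l-\hat G_0)\big]=0.$$
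Return $\hat x=x^{(0)}+\sum_{l\ge1}\theta_l(x^{(l)}-x^{(0)})$. This is an instance of Algorithm 2.

Consider the configuration
$$e_l=x^{(l)}-x^*,\qquad r_l=\hat G_l-G(x^*),\qquad h=\hat x-x^*.$$
Since $Ax^*=G(x^*)$, all $R_k$ vanish. Hence $\xi^{\mathrm T}\Phi+J=\|h\|^2-\sigma^2\|e_0\|^2$. The unit row sums give
$$\operatorname{tr}(Y\Gamma)=\sum_lc_l^2\big(\beta^2\|z^{(l)}-x^*\|^2-\|G(z^{(l)})-G(x^*)\|^2\big)\ge0.$$
Therefore $\|h\|^2\le\sigma^2\|e_0\|^2$, which is (10). ∎

The problems in Lemma 2 are also linear systems $(A-B)x=b$. So these linear systems have exactly the same minimax error as the GAVEs.

For a chain, let $X_j=(\langle e_k,A_je_l\rangle)$ and $X_B=(\langle e_k,Be_l\rangle)$, with $0\le k,l\le N$. Conditions (8) are linear equations in these matrices.

**Corollary 1** *The number $\mathcal E_N^2$ is the supremum of $s\ge0$ subject to the linear equations (8), the conditions*
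$$(X_0)_{00}=1,\qquad X_0\succeq s\mathbf 1\mathbf 1^{\mathrm T},$$
*and membership of $(X_0,\dots,X_d,X_B)$ in a convex cone determined by $\mathcal C$ and $\beta$. Suppose $\mathcal C$ is defined by $\|A_j\|\le\Lambda$ for $j\ge1$ and $\operatorname{sym}(\sum_{j\ge0}M_j\otimes A_j)\succeq0$, with given real matrices $M_j$. Then this is a semidefinite program, the cone being*
$$X_0\succeq0,\quad\operatorname{sym}\Big(\sum_{j\ge0}M_j\otimes X_j\Big)\succeq0,\quad\begin{pmatrix}\Lambda X_0&X_j\\X_j^{\mathrm T}&\Lambda X_0\end{pmatrix}\succeq0\ \ (j\ge1),\quad\begin{pmatrix}\beta X_0&X_B\\X_B^{\mathrm T}&\beta X_0\end{pmatrix}\succeq0.$$

*Proof* The matrices arising from $\mathbf A\in\mathcal C$, $\|B\|\le\beta$ and arbitrary vectors form a convex cone, by (H1). Moreover,
$$\operatorname{dist}(e_0,\mathcal D_N)^2=\min\{\theta^{\mathrm T}X_0\theta:\mathbf 1^{\mathrm T}\theta=1\},$$
and this is at least $s$ exactly when $X_0\succeq s\mathbf 1\mathbf 1^{\mathrm T}$. This proves the first statement.

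The displayed inequalities are necessary by congruence. Conversely, write $X_0=E^{\mathrm T}E$ with $E$ of full row rank. The block inequalities show that $X_j$, $X_B$ and their transposes vanish on $\ker E$. Hence $X_j=E^{\mathrm T}A_jE$ and $X_B=E^{\mathrm T}BE$ for some $A_j$ and $B$. Congruence with a right inverse of $E$ gives $\mathbf A\in\mathcal C$ and $\|B\|\le\beta$. ∎

In the rest of the paper $p_k=p$ and $P=L(p)$. The next lemma provides bounds for $\rho_*$.

**Lemma 3** *Let $0<\rho<1$.*

(1) *Suppose real power series $f,g$ converge for $|q|<1/\rho$, satisfy (6), and satisfy (7) for all $|q|<1/\rho$. Then $\rho_*\le\rho$.*

(2) *Suppose $T=(T_0,\dots,T_d)$ and $S$ are analytic in the unit disc and continuous on its closure, with*
$$p\cdot T(0)=0,\qquad a\cdot T(\rho)=S(\rho).$$
*Suppose also that $T_0(\zeta)/\zeta>0$, $T(\zeta)/T_0(\zeta)\in K$ and $|S(\zeta)|\le\beta|T_0(\zeta)|$ for $|\zeta|=1$. Then $\rho_*\ge\rho$.*

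*Proof* (1) Truncate the series and add a multiple of $q$ to restore the values at $q=1$. For each $\rho'\in(\rho,1)$, these filters converge uniformly on $|q|\le1/\rho'$. So they are eventually $\rho'$-positive.

(2) If $\rho_*<\rho$, there is a $\rho$-positive filter. By (6), the numerator of
$$F(\zeta)=\frac{f(\zeta/\rho)\cdot T(\zeta)-g(\zeta/\rho)S(\zeta)}{(\zeta-\rho)(1-\rho\zeta)}$$
vanishes at $0$ and at $\rho$. Thus $F$ is analytic in the disc and $F(0)=0$. On the unit circle the denominator equals $\zeta|\zeta-\rho|^2$, so $\operatorname{Re}F>0$ there by (7). This contradicts the mean value property. ∎

**Theorem 2** *Assume (H1)–(H3) and $p_k=p$. Then $\rho_*<1$, and the following hold.*

(1) *For every $\rho$-positive filter there is a constant $C$ such that Algorithm 3 satisfies*
$$\|x^{(k)}-x^*\|\le C\rho^k\|x^{(0)}-x^*\|$$
*for all $k$, all $\mathbf A\in\mathcal C$, all $\beta$-Lipschitz $G$ and all $x^{(0)}$.*

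(2) *With $c_0=\min_K\operatorname{Re}(p\cdot t)/\max_K|p\cdot t|>0$, we have $\mathcal E_N\ge c_0\rho_*^N$ for every $N$.*

*In particular, $\lim_{N\to\infty}\mathcal E_N^{1/N}=\rho_*$.*

*Proof* By (H3), the pair $f=(1-\phi)p+\phi a$, $g=\phi$ satisfies (7) for every $\phi\in[0,1]$. It therefore does so for all $\phi$ in a bounded convex complex neighborhood of $[0,1]$ that is symmetric about $\mathbb R$. Let $\Psi$ map the unit disc conformally onto this neighborhood, with $\Psi(0)=0$ and $\Psi'(0)>0$. Then $\Psi$ has real coefficients, and $\Psi(r)=1$ for some $r\in(0,1)$. Taking $\phi=\Psi(rq)$ in Lemma 3(1) gives $\rho_*\le r<1$.

(1) Put $e_k=x^{(k)}-x^*$ and $r_k=G(x^{(k)})-G(x^*)$. By (6), the formal series $E=\sum_{k\ge1}e_kq^k$ and $R=\sum_{k\ge1}r_kq^k$ satisfy
$$L(f(q))E(q)=g(q)R(q)+H(q).$$
Here $H$ collects the initial terms. It is a polynomial of degree at most $m$ whose coefficients are bounded by a fixed multiple of $\|e_0\|$.

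For $|q|\le1/\rho$ we have $\|L(f(q))^{-1}\|\le1/\min_K\operatorname{Re}(f(q)\cdot t)$. By (7) and compactness, this inverse is uniformly bounded, and
$$\beta\|g(q)L(f(q))^{-1}\|\le\vartheta<1$$
with $\vartheta$ independent of $\mathbf A$. The coefficients of $E$ up to degree $N$ do not change if $R$ is truncated at degree $N$. Put $s_N^2=\sum_{k=1}^N\rho^{-2k}\|e_k\|^2$. Parseval's identity on $|q|=1/\rho$ and $\|r_k\|\le\beta\|e_k\|$ give
$$s_N\le\vartheta s_N+C'\|e_0\|.$$
This proves (1) with $C=\max\{1,C'/(1-\vartheta)\}$.

(2) We may assume $\rho_*>0$. Let $0<\rho<\rho_*$. Each triple $(q,t,s)$ with $|q|=1/\rho$, $t\in K$ and $|s|\le\beta$ defines a linear functional
$$(f,g)\mapsto\operatorname{Re}\big(f(q)\cdot t-g(q)s\big)$$
on the space of filters of degree at most $N$. These functionals form a compact set, and no filter makes all of them positive. So zero lies in their convex hull. That is, there are finitely many triples and weights $\pi_i>0$ with sum 1 such that
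$$\operatorname{Re}\sum_{i=1}^M\pi_i\big(f(q_i)\cdot t^{(i)}-g(q_i)s_i\big)=0 \tag{12}$$
for every such filter.

Regard $\mathbb C^M$ as a real Euclidean space, and set
$$A_j=\operatorname{diag}(t_j^{(i)}),\qquad B=\operatorname{diag}(s_i),\qquad e_k=(\sqrt{\pi_i}\,q_i^{-k})_{i=1}^M.$$
This tuple belongs to $\mathcal C$. Indeed, suppose $t\in K$ arises from $\mathbf A'$ and $u$. Then $\mathbf A'\oplus\mathbf A'$ acts on $\mathbb C^n=\mathbb R^{2n}$, and its compression to the real plane $\mathbb Cu$ is multiplication by $t_1,\dots,t_d$.

We have $\|e_k\|=\rho^k$ and, for real $\phi$ and $\chi$,
$$\langle e_k,(L(\phi)-\chi B)e_l\rangle=\rho^{2k}\operatorname{Re}\sum_i\pi_iq_i^{k-l}\big(\phi\cdot t^{(i)}-\chi s_i\big).$$
Applying (12) to the filters
$$(q^{k-l}-q^k)(\phi,\chi),\qquad q^k(a,1),\qquad(1-q^k)(p,0)$$
gives (8a), (8b) and (8c), respectively. So we have a chain.

For $v\in\mathcal D_N$, conditions (8a) and (8c) give $\langle e_N,P(e_0-v)\rangle=\langle e_N,Pe_N\rangle$. Hence $\|e_0-v\|\ge c_0\rho^N$. Apply Lemma 2 and let $\rho\uparrow\rho_*$. ∎

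## 4 Examples with explicit optimal parameters

We begin with shift-splitting for a nonsymmetric positive definite matrix. Here it suffices to replace the constant 2 in (3) by $\omega$.

**Algorithm 4** (The relaxed FPI-SS method). Given $\alpha,\mu>0$ and $x^{(0)}$, put $y^{(0)}=|x^{(0)}|$ and $\omega=2(\alpha+\mu)/(\alpha+2\mu)$. Compute
$$\begin{cases}x^{(k+1)}=x^{(k)}-\omega(\alpha I+A)^{-1}(Ax^{(k)}-By^{(k)}-b),\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.\end{cases} \tag{13}$$

**Theorem 3** *Let $\alpha>0$ and $0<\beta<\mu$, and put*
$$\tau=\frac{\alpha}{\alpha+2\mu},\qquad c=\frac\beta\mu(1-\tau^2),\qquad\rho=\frac{c+\sqrt{c^2+4\tau^2}}2.$$
*Then $\rho<1$. Whenever $\operatorname{sym}A\succeq\mu I$ and $\|B\|\le\beta$, Algorithm 4 satisfies*
$$\|x^{(k)}-x^*\|\le\sqrt2\,\rho^{k-1}\|x^{(0)}-x^*\|\qquad(k\ge1). \tag{14}$$
*No sweep method with $P=\alpha I+A$ has a smaller worst-case factor. More precisely, $\rho_*=\rho$ for the class $\operatorname{sym}A\succeq\mu I$, $\|A\|\le\Lambda$, provided that $\Lambda\ge\mu+2(\alpha+\mu)\tau/c$.*

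*Proof* We have $\omega=1+\tau$, $\alpha+\mu=\mu(1+\tau)/(1-\tau)$ and $\rho^2-\tau^2=c\rho$. Since $0<c<1-\tau^2$, it follows that $\tau<\rho<1$. Put
$$e_k=x^{(k)}-x^*,\qquad u_k=\frac{1-\tau}{2\mu}B(y^{(k)}-|x^*|).$$
The first line of (13) becomes
$$(A-\mu I)(e_{k+1}+\tau e_k)=(\alpha+\mu)(2u_k+\tau e_k-e_{k+1}).$$
Taking the inner product with $e_{k+1}+\tau e_k$ gives the first inequality below. The second follows from the second line of (13):
$$\|e_{k+1}-u_k\|\le\|\tau e_k+u_k\|,\qquad\|u_{k+1}+\tau u_k\|\le\frac c2\|e_{k+1}\|. \tag{15}$$
For any vectors $e,u,u'$, expansion and $\rho^2-\tau^2=c\rho$ show that
$$\begin{aligned}&\rho^2\big(\|e-u\|^2+\|u\|^2\big)-\|\tau e+u'\|^2-\|u'\|^2\\&\qquad=\frac{2\rho}c\Big(\frac{c^2}4\|e\|^2-\|u'+\tau u\|^2+\Big\|\frac c2e-\rho u-\frac\tau\rho u'\Big\|^2\Big).\end{aligned}$$
Apply this to $(e_{k+1},u_k,u_{k+1})$, and let $V_k=\|\tau e_k+u_k\|^2+\|u_k\|^2$. By (15), $V_{k+1}\le\rho^2V_k$ and $\|e_{k+1}\|\le\sqrt{2V_k}$. Since $\sqrt{V_0}\le\tau\|e_0\|+2\|u_0\|\le\|e_0\|$, we obtain (14). By Theorem 2, $\rho_*\le\rho$.

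For the reverse inequality, note that $p=(\alpha,1)$, $a=(0,1)$ and $K=\{(1,t):\operatorname{Re}t\ge\mu,\ |t|\le\Lambda\}$. Put $\kappa=\tau/\rho<1$ and
$$T_0=(1+\kappa\zeta)(\zeta+\kappa),\qquad T_1=\mu T_0-(\alpha+\mu)\kappa(1-\zeta^2),\qquad S=\beta(1+\kappa\zeta)^2.$$
On the unit circle, $T_0/\zeta=|1+\kappa\zeta|^2$, $|S|=\beta|T_0|$ and $\operatorname{Re}(T_1/T_0)=\mu$. Moreover,
$$|\operatorname{Im}(T_1/T_0)|\le\frac{2(\alpha+\mu)\kappa}{1-\kappa^2}=\frac{2(\alpha+\mu)\tau}c,$$
so $T/T_0\in K$. Finally, $\alpha T_0(0)+T_1(0)=0$ and
$$T_1(\rho)=\frac{\mu(1+\tau)(\rho^2-\tau^2)}{\rho(1-\tau)}=\beta(1+\tau)^2=S(\rho).$$
Lemma 3(2) gives $\rho_*\ge\rho$. ∎

**Remark 2** The optimal $\omega$ lies in $(1,2)$ and does not depend on $\beta$ or $\|A\|$. Algorithm 1 has no bound like (14). For $A=\Lambda I$ and $B=0$ its factor is $|\Lambda-\alpha|/(\Lambda+\alpha)$ for every $\omega$, and this tends to 1 as $\Lambda\to\infty$.

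A motivation in [6] is that $\alpha I+A$ is better conditioned than $A$. In Theorem 3 this has a price, because $\rho$ exceeds the Picard factor $\beta/\mu$. For symmetric matrices, a whole range of shifts leaves the optimal factor unchanged.

**Theorem 4** *Let $0<\beta<\mu\le\Lambda$, let $\mathcal C$ consist of the symmetric matrices with spectrum in $[\mu,\Lambda]$, and let $P=\alpha I+A$. If $0\le\alpha\le2\mu\beta/(\mu-\beta)$, then $\rho_*=\beta/\mu$.*

*Proof* The assumption on $\alpha$ means $\tau\le\beta/\mu$, where $\tau=\alpha/(\alpha+2\mu)$. Define
$$f(q)\cdot(1,t)=\mu+\frac{\mu}{\alpha+\mu}\,\frac{1+\tau q}{1-\tau q}\,(t-\mu),\qquad g(q)=q.$$
Then (6) holds. For $|q|<\mu/\beta$ and $t\in[\mu,\Lambda]$, the real part of the first expression is at least $\mu>\beta|q|$. Lemma 3(1) gives $\rho_*\le\beta/\mu$. Lemma 3(2), with $T=(\zeta,\mu\zeta)$ and $S=\beta$, gives equality. ∎

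Our last example concerns methods that multiply by the parts of $A$ separately and solve no linear systems.

**Theorem 5** *Let $K_1,\dots,K_d\subset\mathbb C$ be compact convex sets, symmetric about $\mathbb R$ and not single points, with $\sum_j\min\operatorname{Re}K_j>\beta$. Let $\psi_j$ map $|w|>1$ conformally onto $\mathbb C\setminus K_j$, with $\psi_j(\infty)=\infty$ and $\psi_j'(\infty)>0$. Let $\mathcal C$ consist of the tuples for which each $A_j$ has numerical range in $K_j$, and let $A=A_1+\dots+A_d$ and $P=I$. Then $\rho_*$ is the unique root in $(0,1)$ of*
$$\sum_{j=1}^d\psi_j(-1/\rho)=\beta/\rho. \tag{16}$$

*Proof* The maps $\psi_j$ extend continuously to $|w|=1$. They are real and increasing on $(-\infty,-1]$, and $\psi_j(-1)=\min\operatorname{Re}K_j$. So (16) has a unique root $\rho$. Here $K=\{1\}\times K_1\times\dots\times K_d$. Lemma 3(2), with $T_0=\zeta$, $T_j=\zeta\psi_j(-1/\zeta)$ and $S=\beta$, gives $\rho_*\ge\rho$.

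For the upper bound, put $w=-1/(\rho q)$, $g(q)=q$ and
$$f(q)\cdot(1,t_1,\dots,t_d)=\frac\beta\rho+\sum_{j=1}^d\frac{\psi_j'(-1/\rho)}{\rho}\,\frac{\psi_j(w)-t_j}{w\psi_j'(w)}.$$
This is analytic for $|q|<1/\rho$. At $q=0$ it is independent of the $t_j$, and at $q=1$ it equals $\sum_jt_j$ by (16). Hence (6) holds.

If the complement of the image of $\psi_j$ is starlike about $t_j$, then $\operatorname{Re}\big(w\psi_j'(w)/(\psi_j(w)-t_j)\big)>0$ for $|w|>1$ [25, Ch. 2]. By convexity this applies to every $t_j\in K_j$. So every term of the sum has positive real part, and (7) holds for $|q|<1/\rho$. Lemma 3(1) completes the proof. ∎

For $d=1$ and $\beta=0$, equation (16) gives the classical factor of [15, 16].

**Example 1** Multiplying (1) by $2(\alpha I+A)^{-1}$ gives a GAVE whose first matrix is within $\delta$ of $I$ and whose second matrix has norm $\beta'$. Suppose $\delta>0$ and $\delta+\beta'<1$. The numerical range of this class is the disc with $\psi_1(w)=1+\delta w$, so Theorems 2 and 5 give $\rho_*=\delta+\beta'$. Thus, if only these two constants of [6] are known, Algorithm 1 with $\omega=1$ has the optimal factor.

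**Example 2** Let $A_1$ be symmetric with spectrum in $[\mu,\Lambda]$, where $\beta<\mu<\Lambda$. Let $A_2$ be skew-symmetric with $\|A_2\|\le\sigma$, where $\sigma>0$. Then
$$\psi_1(w)=\frac{\Lambda+\mu}2+\frac{\Lambda-\mu}4(w+w^{-1}),\qquad\psi_2(w)=\frac\sigma2(w-w^{-1}),$$
and (16) becomes
$$\frac{\Lambda-\mu}4(1-\rho)^2+\frac\sigma2(1-\rho^2)+\mu(1-\rho)=\mu-\beta.$$
Hence $1/(1-\rho_*)$ has order $\sqrt{\Lambda/(\mu-\beta)}+(\sigma+\mu)/(\mu-\beta)$. Bounds of this order are familiar from accelerated methods for variational inequalities [26]. The quadratic equation gives the exact optimal factor.

## 5 Conclusion

Under (H1)–(H3), the best worst-case error for a prescribed sequence of splitting matrices is given by a convex problem. Its feasible points are hard problems for all randomized sweep methods, and its multipliers are the parameters of nearly optimal multistep FPI methods. For shift-splitting on the class of Theorem 3, the optimal factor is attained at the same cost per step as the FPI-SS method.

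The lower bounds concern unrestricted dimension and access through (4). They do not exclude faster methods that exploit sparsity, triangular structure, products with $B^{\mathrm T}$, or a known relation between $A$ and $B$. We have also not determined whether choosing the splitting matrices themselves adaptively can lower the minimax error.
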